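# Which Priors Admit a Bi-convex Variational Autoencoder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint posterior maximization solves imaging inverse problems by minimizing the energy of a variational autoencoder (VAE) alternately in the image and in the latent code. It is built on the idea that a Gaussian encoder makes this energy bi-convex, or nearly so. We study which priors are compatible with this hypothesis, and our main result is a sharp dichotomy. For any image size, any fixed latent dimension and any fixed tolerance on convexity, the priors of nearly bi-convex VAEs are nowhere dense, whatever the networks and covariances. With one additional unobserved pixel, the priors of exactly bi-convex VAEs are dense. The price is anisotropy of the decoder noise, for which we prove a dimension-free bound that is optimal up to a constant. We also characterize all VAEs whose Gaussian encoder is exact. They need not be linear: up to polynomial overhead, their decoders are precisely the algebraic branching programs. Finally we show that even an exact encoder need not remove any spurious local minimum.

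## 1. Introduction

A linear inverse problem in imaging asks for an image $x\in\mathbb R^d$ given data $y=Ax+\text{noise}$. With white Gaussian noise the data term is

$$F(x)=\frac1{2\sigma^2}\|Ax-y\|^2 .$$

Since $A$ is usually rank-deficient, $F$ must be combined with a prior.

**Decoupled generative priors.** A generator $G:\mathbb R^l\to\mathbb R^d$ can be trained once and used for every $A$. Bora et al. [2] minimize

$$f(z)=F(G(z))+\tfrac12\|z\|^2. \tag{1}$$

This function is non-convex. Global guarantees need strong assumptions on both $G$ and $A$; see for instance [8].

**The bi-convexity hypothesis.** González, Almansa and Tan [5] use a VAE [7] and minimize $J_1(x,z)=F(x)+J(x,z)$, where $J$ is the joint negative log-density of the image and its code. A Gaussian decoder makes $J$ quadratic in $x$. If the Gaussian encoder were the true posterior, $J$ would also be quadratic in $z$, and both steps of an alternate minimization would be explicit.

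Their JPMAP algorithm is designed around an approximate form of this bi-convexity, and the same reasoning was later applied to hierarchical VAEs [14]. Their proof of convergence to stationary points does not need the hypothesis. Its role is to justify the use of the encoder and to account for the method's resistance to spurious minima.

**Theoretical questions.** The only example in [5] for which the hypothesis is verified is the linear VAE, whose prior is Gaussian. This leaves three questions. Can a bi-convex VAE represent an arbitrary prior? Can a Gaussian encoder be exact for a non-linear decoder? Does either property eliminate local minima?

### 1.1 Gaussian encoders meet Gaussian decoders

Linear VAEs have exact encoders [9]. If both conditionals of a joint law are Gaussian, its log-density is biquadratic. This is classical [1], and Shekhovtsov, Schlesinger and Flach [17] brought it to exponential-family VAEs, with the latent prior left free. It is the first step in our Theorem 6, where the standard Gaussian latent prior imposes a further algebraic constraint. A common conclusion is that Gaussian encoders drive the decoder towards linearity [13, 17].

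In the other direction, Dai and Wipf [3] show that the variational gap can tend to zero as the decoder variance vanishes. This concerns a shrinking neighborhood of the posterior mode, for typical inputs, and gives no convexity. Salmona et al. [16] limit the multimodality of a generator in terms of its Lipschitz constant. Our obstructions assume no such bound. To our knowledge, the priors compatible with bi-convexity have not been studied before.

### 1.2 Main results

We call *hidden pixels* the output coordinates of a VAE that are not part of the image. An inverse problem treats them as missing pixels.

1. **One pixel decides universality.** Without hidden pixels, and for any fixed latent dimension and tolerance, an open dense set of priors cannot be approximated by nearly bi-convex VAEs (Theorem 2). With one hidden pixel, every prior can be approximated by bi-convex VAEs whose Gaussian encoder is accurate uniformly over all inputs (Theorem 3).
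2. **The price is anisotropy.** If the decoder noise has anisotropy $K$, then convexity on average already places the decoder within relative squared error $4K/\sqrt r$ of a polynomial of degree less than $r$. This is optimal up to a constant (Theorem 4).
3. **The exact case is algebraic.** We characterize the VAEs with zero variational gap (Theorem 6). The number of pixels they need to realize a generator is polynomially equivalent to its branching-program size (Theorem 8).

Section 2 treats bi-convex VAEs and Section 3 the exact case. Section 4 draws the consequences for JPMAP, and Section 5 states what remains open.

## 2. From bi-convex energies to image priors

### 2.1 Setting and assumptions

A VAE on $\mathbb R^n$ with latent dimension $l$ is a pair

$$Z\sim\mathcal N(0,I_l),\qquad X\mid Z=z\ \sim\ P_z=\mathcal N(\mu(z),\Sigma(z)),$$

where $\mu$ and $\Sigma\succ0$ are continuous. Its *prior* is the law of $X$. We put $\Lambda=\Sigma^{-1}$ and

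$$H(x,z)=(x-\mu(z))^T\Lambda(z)(x-\mu(z)),\qquad J=\tfrac12H+\tfrac12\log\det\Sigma(z)+\tfrac12\|z\|^2 .$$

The VAE is *linear* if $\Sigma$ is constant and $\mu$ is affine. Matrix norms are operator norms. Since $J$ is always strictly convex in $x$, only convexity in $z$ is at issue.

**Assumption 1 (bi-convexity with tolerance $\omega$).** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. For all $R$, all $t\in[0,1]$ and all $\|x\|,\|z\|,\|z'\|\le R$,

$$J(x,(1-t)z+tz')\le(1-t)J(x,z)+tJ(x,z')+\omega(R).$$

We say *bi-convex* when $\omega=0$. The assumption holds if $J$ is within $\omega(R)/2$, on these balls, of a function that is convex in $z$. It therefore covers the quadratic encoder approximation of [5] with any prescribed locally bounded error.

### 2.2 Decoders with a variance floor

The experiments in [5] use $\Sigma=\gamma^2I$. This case is rigid, and depth does not help.

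**Proposition 1.**

1. A bi-convex VAE with $\Sigma\succeq\gamma^2I$, $\gamma>0$, is linear.
2. Consider a hierarchical VAE with nondegenerate Gaussian conditionals $p(z_j\mid z_{<j})$ and $p(x\mid z_{\le L})$. Suppose that their parameters are continuous and that the last covariance is $\succeq\gamma^2I$. If every posterior $p(z_j\mid z_{<j},x)$ is log-concave in $z_j$, then the prior is Gaussian.

*Proof.* 1. The function $u^T\Lambda(z)u=\lim_{t\to\infty}2J(tu,z)/t^2$ is convex and bounded, so $\Lambda$ is constant. Then

$$-u^T\Lambda\mu(z)=\lim_{t\to\infty}\big(J(tu,z)-\tfrac12t^2u^T\Lambda u\big)/t$$

is convex for both $u$ and $-u$, hence affine.

2. Suppose that $X$ given $z_{\le j}$ is Gaussian with covariance $\succeq\gamma^2I$, as it is for $j=L$. This law is weakly continuous in $z_{\le j}$, so its parameters are continuous. Fix $z_{<j}$, whiten $z_j$ and apply statement 1. We find that $X$ given $z_{<j}$ is Gaussian with covariance $\succeq\gamma^2I$. Descending induction concludes. ∎

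### 2.3 Arbitrary covariances

Without a variance floor, many non-linear bi-convex VAEs exist, as we shall see. They still miss a generic prior. Below, "zero length" means zero one-dimensional Hausdorff measure, and probability measures carry the weak topology.

**Theorem 2.** Fix $n$, $l$ and $\omega$. Let $\mathcal B$ be the closure of the set of priors of VAEs satisfying Assumption 1.

1. If $p\in\mathcal B$ is carried by a compact set $E$ of zero length, then $p$ gives positive mass to some affine hyperplane.
2. The set $\mathcal B$ is nowhere dense.

We will rescale the energies and extract a limiting matrix function. Write $\tilde x=(x,1)$. A symmetric matrix function $Q$ is *matrix-convex* if $\xi^TQ(\cdot)\xi$ is convex for every vector $\xi$. The following lemma is proved in Appendix A.

**Lemma A.** Let $Q$ be matrix-convex on $\mathbb R$, of size $n+1$, and let $E\subset\mathbb R^n$ have zero length. For almost every $t$, each $x\in E$ with $Q(t)\tilde x=0$ satisfies $Q(t')\tilde x=0$ for all $t'$ near $t$.

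*Proof of Theorem 2.* 1. Suppose that $p$ gives no mass to any hyperplane, and that VAEs $(X_k,Z)$ satisfying Assumption 1 have priors converging to $p$. Write $J_k(x,z)=\tilde x^T\Theta_k(z)\tilde x$ with $\Theta_k$ symmetric, and put

$$M_k=1+\max_{\|w\|\le1}\|\Theta_k(w)\| .$$

We use three facts.

(a) *The variables $J_k(X_k,Z)$ are bounded above in probability.* The term $H_k(X_k,Z)$ has law $\chi^2_n$. If $\|\Sigma_k(Z)\|>4R^2$, the conditional probability that $\|X_k\|\le R$ is less than $1/2$. Hence
$$\mathbb P(\|\Sigma_k(Z)\|>4R^2)\le2\,\mathbb P(\|X_k\|>R),$$
and the sequence $X_k$ is tight.

(b) *For each $c>0$ there is $\delta>0$ such that $\mathbb P(|u^TX_k-a|\le\delta)\le c$ for all unit vectors $u$, all real $a$ and all large $k$.* Otherwise there are slabs of vanishing width and mass greater than $c$ along a subsequence. Their offsets are bounded by tightness, and a limiting hyperplane has $p$-mass at least $c$.

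(c) If $\lambda=\|\Lambda_k(z)\|$ and $u$ is a corresponding unit eigenvector, then

$$J_k(x,z)\ge\tfrac\lambda2\big(u^T(x-\mu_k(z))\big)^2-\tfrac n2\log\lambda .$$

*Step 1: the scale $M_k$ controls every ball.* Fix $R$ and $\|z\|\le R$, and take $\lambda,u$ as in (c). The constants in this step depend on $R$, but not on $z$ or on $k$, which is taken large.

The event $\|Z-2z\|\le1$ has probability at least $3c$, for some $c>0$. By (a), (b) and tightness, it contains an outcome for which

$$J_k(X_k,Z)\le C,\qquad\|X_k\|\le C,\qquad|u^T(X_k-\mu_k(z))|>\delta .$$

For this outcome, $z$ is the midpoint of $Z$ and $w=2z-Z$, and $\|w\|\le1$. Assumption 1 gives $J_k(X_k,z)\le C'M_k$. By (c),
$$\tfrac12\lambda\delta^2-\tfrac n2\log\lambda\le C'M_k,$$
so $\lambda\le C''M_k$.

Now $q(x)=J_k(x,z)+\frac n2\log(C''M_k)$ is a nonnegative quadratic function. Its Hessian, and its value at the bounded point $X_k$, are $O(M_k)$. So is its gradient there, because $\|\nabla q\|^2\le2\lambda q$. Consequently

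$$\|\Theta_k(z)\|\le C_RM_k\quad\text{and}\quad J_k(\cdot,z)\ge-\tfrac n2\log(C_RM_k)\qquad\text{for }\|z\|\le R. \tag{2}$$

*Step 2: $M_k\to\infty$.* Otherwise $\Lambda_k$ is bounded on the unit ball along a subsequence. Then
$$\mathbb P(X_k\in U,\ \|Z\|\le1)\le C\operatorname{vol}(U)$$
for every open set $U$. The set $E$ has open neighborhoods $U$ of arbitrarily small volume, and $\mathbb P(X_k\in U)\to1$ for each of them. This forces $\mathbb P(\|Z\|\le1)=0$, which is false.

*Step 3: passage to the limit.* Fix $x$ and put $f_k=J_k(x,\cdot)/M_k$. For $0<t=\|z'-z\|\le1$, write $z'=(1-t)z+tz''$ with $\|z''-z\|=1$. Assumption 1, (2) and Step 2 give
$$f_k(z')-f_k(z)\le C\|z'-z\|+o(1),$$
uniformly on balls. The Arzelà–Ascoli argument therefore applies.

Finitely many points $x$ determine a quadratic function. Along a subsequence, $\Theta_k/M_k$ thus converges locally uniformly to a continuous matrix function $Q$, with $\max_{\|w\|\le1}\|Q(w)\|=1$.

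For each $x$, the function $\tilde x^TQ(\cdot)\tilde x$ is convex because the tolerance has been divided by $M_k$. It is nonnegative by (2). Multiples of the vectors $\tilde x$ are dense in $\mathbb R^{n+1}$, so $Q$ is matrix-convex and positive semidefinite.

Extract again so that $(X_k,Z)$ converges in law to a pair $(X,Z)$ with $X\sim p$. Then $J_k(X_k,Z)/M_k$ converges in law to $\tilde X^TQ(Z)\tilde X$. This limit is nonpositive by (a), and therefore

$$Q(Z)\tilde X=0\quad\text{almost surely.} \tag{3}$$

*Step 4: contradiction.* Apply Lemma A on all lines parallel to a coordinate axis. The exceptional set of points $z$ is the projection of a Borel set, hence Lebesgue measurable. It is null by Fubini's theorem.

Since $Z$ has a density, (3) shows that almost surely $Q(\cdot)\tilde X$ vanishes near $Z$ along every coordinate direction. Its zero set is that of the nonnegative convex function $\tilde X^TQ(\cdot)\tilde X$. This set is convex, so it contains a neighborhood of $Z$.

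With positive probability $Q(Z)\ne0$. On this event the neighborhood contains a rational point $z$ with $Q(z)\neq0$ and $Q(z)\tilde X=0$. For each of the countably many such points, this equation confines $X$ to a hyperplane and so has probability zero. This is the desired contradiction.

2. Push the Cantor measure forward by $t\mapsto(t,t^2,\dots,t^n)$. The result is carried by a compact set of zero length. It gives no mass to hyperplanes, since each of them meets the curve in at most $n$ points. Finite mixtures of shrunken translates of this measure have the same two properties, and they are weakly dense. By statement 1 they lie outside the closed set $\mathcal B$. ∎

The complement of $\mathcal B$ is open and dense. In particular, it contains a dense family of Gaussian mixtures, so the obstruction is not confined to singular priors.

### 2.4 One hidden pixel

The hyperplane alternative in Theorem 2 is real. The next construction places a noisy copy of the code in the output, as half-quadratic and proximal methods do with an auxiliary variable [4].

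**Theorem 3.** Let $G:\mathbb R^l\to\mathbb R^d$ be $C^2$ with compact support, and let $\gamma>0$ and $0<\varepsilon\le1/2$. Consider the VAE with diagonal covariance whose image $x$ and hidden pixels $w$ are independent given $z$, with

$$x\sim\mathcal N\big(G(z),(\gamma^{-2}+\|z\|^2)^{-1}I_d\big),\qquad w\sim\mathcal N(z,\tau^2I_l).$$

Put $h(x)=\|x\|^2+\tau^{-2}+1$. For all sufficiently small $\tau$:

1. $(1-\varepsilon)h(x)I\preceq\nabla_z^2J\preceq(1+\varepsilon)h(x)I$ at every $(x,w,z)$. In particular the VAE is bi-convex.
2. The Gaussian encoder with mean $\arg\min_zJ$ and covariance $I/h(x)$ has variational gap at most $2\varepsilon l$ at every input.

Already for $l=1$, the laws of $x$ obtained in this way are weakly dense among all probability measures on $\mathbb R^d$.

*Proof.* 1. Put $a(z)=\gamma^{-2}+\|z\|^2$. Then

$$\nabla_z^2J=h(x)I+\nabla_z^2\Big(-a\,x^TG+\tfrac12a\|G\|^2-\tfrac d2\log a\Big).$$

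The last term has norm at most $C(1+\|x\|)$, where $C$ does not depend on $\tau$. Since $h\ge\max(\tau^{-2},2\|x\|/\tau)$, this is at most $C(\tau^2+\tau/2)h$.

2. Let $z^*$ be the minimizer. By statement 1, $J-\min_zJ$ lies between $(1\pm\varepsilon)h\|z-z^*\|^2/2$. Comparing energies and normalizing constants bounds the Kullback–Leibler divergence of the encoder from the posterior by
$$\tfrac l2\varepsilon-\tfrac l2\log(1-\varepsilon)\le2\varepsilon l .$$

Finally, every finitely supported law is the law of a step function of a scalar Gaussian. Approximate this function in probability by a compactly supported $C^2$ function $G$, and let $\gamma\to0$. ∎

Invertible affine maps of the output preserve bi-convexity. The hidden pixel can therefore be given an arbitrarily small amplitude, so every law carried by a hyperplane belongs to $\mathcal B$.

### 2.5 The role of anisotropy

Theorem 3 uses very unequal noise levels. We now show that this is unavoidable, even when convexity is required only on average.

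**Assumption 2 (bi-convexity on average).** For every $z_0$, the function $z\mapsto\mathbb E[J(X,z)\mid Z=z_0]$ is convex.

For constant $\Sigma$, this only asks that $J(x,\cdot)$ be convex for the clean images $x=\mu(z_0)$.

Suppose that $\Sigma\preceq\gamma^2I$, and let $Z'$ be an independent copy of $Z$. We assume that the following quantities are finite:

$$v=\mathbb E\|X-\mathbb EX\|^2,\qquad K=\frac{\gamma^2\,\mathbb EH(X,Z')}{\mathbb E\|X-\mu(Z')\|^2}.$$

The anisotropy $K$ equals $1$ when $\Sigma=\gamma^2I$. It is at most $\gamma^2/\gamma_0^2$ when $\Sigma\succeq\gamma_0^2I$.

**Theorem 4.** Under Assumption 2, with $2l\le n$:

1. For every $s>0$,
$$e(s):=\mathbb E\big\|\mu(Z)-\mathbb E[\mu(Z)\mid Z+sZ']\big\|^2\le2Kvs .$$
2. For every integer $r\ge1$, some polynomial map $P$ of degree less than $r$ satisfies
$$\mathbb E\|\mu(Z)-P(Z)\|^2\le4Kv/\sqrt r .$$
3. For all $l$, $r$ and $K_0\ge1$, there is such a VAE with $K\le K_0$ for which every $P$ of degree less than $r$ has error at least $2^{-8}\min(1,K_0/\sqrt r)\,v$.

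The exponent is that of Peres's noise-stability theorem for halfspaces [12]. The passage from statement 1 to statement 2 is the standard one [10].

*Proof.* 1. Assumption 2 says that $z\mapsto\mathrm{KL}(P_{z_0}\|P_z)+\|z\|^2/2$ is convex. With $t=s/(1+s)$ and $M=(1-t)Z+tZ'$, this gives

$$\frac{\|\mu(Z)-\mu(M)\|^2}{2\gamma^2}\le\mathrm{KL}(P_Z\|P_M)\le t\,\mathrm{KL}(P_Z\|P_{Z'})+\frac{t(1-t)}2\|Z-Z'\|^2 .$$

Symmetrizing in $Z,Z'$ cancels the log-determinants, so
$$\mathbb E\,\mathrm{KL}(P_Z\|P_{Z'})=\tfrac12\big(\mathbb EH(X,Z')-n\big).$$
Using $2l\le n$ and $\mathbb E\|X-\mu(Z')\|^2\le2v$, we obtain

$$\mathbb E\|\mu(Z)-\mu(M)\|^2\le t\gamma^2\,\mathbb EH(X,Z')\le2Kvs .$$

Since $M=(1-t)(Z+sZ')$, the left-hand side is at least $e(s)$.

2. Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $\mu$. Then
$$e(s)=\sum_jW_j\big(1-(1+s^2)^{-j}\big).$$
For $s^2=1/r$ and $j\ge r$, the last factor is at least $1/2$. Take for $P$ the Hermite truncation.

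3. See Appendix B. ∎

This bound also constrains the generated images, independently of how they are parametrized.

**Corollary 5.** Under the same hypotheses, suppose that sets $S_1,S_2,\dots$ at mutual distance at least $\delta>0$ together contain $\mu(Z)$ with probability at least $3/4$. Then one of them has probability at least $4^{-1-512K^2v^2/\delta^4}$.

*Proof.* Take $s=\delta^2/(16Kv)$, and draw $Z_1,Z_2$ independently from the law of $Z$ given $Z+sZ'$. They are standard Gaussian vectors with correlation $1/(1+s^2)$. Both decoded images lie in $\bigcup_iS_i$ with probability at least $1/2$. They lie in different sets with probability at most $2e(s)/\delta^2\le1/4$.

Put $p_i=\mathbb P(\mu(Z)\in S_i)$ and $\theta=s^2/(2+s^2)$. By Gaussian hypercontractivity [10], both lie in $S_i$ with probability at most $p_i^{1+\theta}$. Hence $\max_ip_i^\theta\ge1/4$. ∎

## 3. The exact case

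### 3.1 VAEs with zero variational gap

A VAE is *exact* if every posterior $p(z\mid x)$ is Gaussian. This is the case $J_1=J_2$ of [5], in which the evidence lower bound is tight.

**Theorem 6.** The following are equivalent.

1. The posterior is Gaussian for all $x$ in a set of positive Lebesgue measure.
2. The VAE is exact.
3. The determinant $\det\Lambda$ is constant, and the entries of $\Lambda$, $\Lambda\mu$ and $\mu^T\Lambda\mu$ are polynomials of degree at most two.

In this case $\mu$ is a polynomial map of degree at most $n$. If moreover $\Sigma$ is diagonal, the VAE is linear.

*Proof.* Clearly 2 implies 1. Assume 1, and write
$$J=\tfrac12x^T\Lambda(z)x-b(z)^Tx+c(z),\qquad b=\Lambda\mu .$$
No nonzero quadratic polynomial vanishes on a set of positive measure. The entries of $\Lambda$, $b$ and $c$ are therefore linear combinations of finitely many functions $J(x_i,\cdot)$ with Gaussian posteriors. They are thus polynomials of degree at most two. It follows that

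$$\log\det\Lambda=b^T\Lambda^{-1}b+\|z\|^2-2c \tag{4}$$

is a rational function.

On a line parametrized by $t$, the positive polynomial $\det\Lambda$ has some degree $m$, and its logarithm is $m\log|t|+O(1)$. A rational function is either bounded at infinity or grows at least linearly. Hence $m=0$ on every line, and $\det\Lambda$ is constant. Equation (4) now shows that $\mu^T\Lambda\mu$ has degree at most two, which proves 3.

Under 3, $J(x,\cdot)$ is a quadratic polynomial bounded below by $\|z\|^2/2$ plus a constant. This proves 2.

The adjugate formula shows that $\Sigma$ is a polynomial of degree at most $2n-2$. Thus $\mu=\Sigma b$ is a polynomial, and
$$\|\mu\|^2\le\|\Sigma\|\,\mu^T\Lambda\mu=O(\|z\|^{2n})$$
bounds its degree by $n$.

If $\Lambda$ is diagonal, its diagonal entries are polynomials with a constant nonzero product, so they are constant. Then $\|\mu\|^2=O(\|z\|^2)$, and $\mu$ is affine. ∎

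Condition 3 has non-linear solutions. Call a VAE *bilinear* if

$$L(Z)X=m(Z)+\xi,\qquad\xi\sim\mathcal N(0,I_n)\text{ independent of }Z, \tag{5}$$

where $L$ and $m$ are affine and $\det L$ is a nonzero constant. Writing $L(z)x-m(z)=r(x)+B(x)z$, its exact encoder is

$$\mathcal N\big(-(I+B^TB)^{-1}B^Tr,\ (I+B^TB)^{-1}\big).$$

For example, the equations $X_1=Z+\gamma\xi_1$ and $X_{j+1}=ZX_j+\gamma\xi_{j+1}$ give $\mu(z)=(z,\dots,z^n)$. The degree bound is therefore attained.

Triangular instances of (5) are conjugate Bayesian autoregressions. Alternating between autoregressive coefficients and missing samples is a classical restoration method [6]. The next result, proved in Appendix C, shows how far (5) accounts for the exact case.

**Proposition 7.** For $l=1$, every exact VAE is bilinear. For $l=2$ and $n=8$, there is an exact VAE that is not bilinear.

### 3.2 Generators that admit an exact encoder

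A *program* of length $s$ is a sequence of polynomials

$$g_j=a_{j0}+\sum_{i<j}a_{ji}\,g_i,\qquad1\le j\le s,$$

where the $a_{ji}$ are affine functions of $z$. These are algebraic branching programs, a model polynomially equivalent to determinants of affine matrices [18].

Let $G:\mathbb R^l\to\mathbb R^d$ be a polynomial map. Denote by $s(G)$ the least length of a program whose last $d$ terms are $G$. Denote by $n(G)$ the least $n$ for which some exact VAE on $\mathbb R^n$ has $G$ as the last $d$ coordinates of $\mu$.

Replacing $\Sigma$ by $\gamma^2\Sigma$ preserves condition 3. The image produced by such a VAE then tends to $G(Z)$ in $L^2$ as $\gamma\to0$.

**Theorem 8.** For every polynomial generator,

$$n(G)\le s(G)\le(l+1)\big(n(G)+1\big)^2 .$$

Every prior with finite second moment is a Wasserstein-2 limit of image laws of exact VAEs with hidden pixels, already for $l=1$.

*Proof.* Given a program, set
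$$X_j=a_{j0}(Z)+\sum_{i<j}a_{ji}(Z)X_i+\gamma\xi_j .$$
This is a bilinear VAE with triangular $L$ and mean $(g_j)_j$. The first inequality follows.

Conversely, take an exact VAE on $\mathbb R^n$, and let superscripts denote homogeneous components. The equation $\Lambda\mu=b$ gives

$$\Lambda(0)\mu^{(r)}=b^{(r)}-\Lambda^{(1)}\mu^{(r-1)}-\Lambda^{(2)}\mu^{(r-2)},$$

where components of negative degree are zero.

First compute $z_1,\dots,z_l$. For $r=0,\dots,n$, compute the coordinates of $\mu^{(r)}$ and then their products with each $z_a$. The recurrence expresses each coordinate as an affine function plus earlier terms with affine coefficients, so all these steps are allowed. Since $\deg\mu\le n$, adding the components produces $G$ in $d\le n$ further steps. The total length is at most
$$l+(l+1)n(n+1)+n\le(l+1)(n+1)^2 .$$

Finally, any prior with finite second moment is the law of a square-integrable measurable function of a scalar Gaussian. Polynomials are dense in that $L^2$ space. ∎

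## 4. Consequences for Joint Posterior Maximization

For the VAEs of Theorems 3 and 8, the encoder mean minimizes $J(x,\cdot)$ at every input. The simplest form of JPMAP [5, Algorithm 2] is then a true alternate minimization of a bi-convex function. Nevertheless, it inherits the local minima of (1).

**Proposition 9.** Construct a VAE from $G$ as in Theorem 3 or Theorem 8, and let $F$ act on the image coordinates. Let $z^\circ$ be a local minimizer of (1) with positive definite Hessian. For small $\gamma$, the energy $J_1$ has a strict local minimizer that is a fixed point of the alternate minimization. As $\gamma\to0$, its code tends to $z^\circ$ and its image to $G(z^\circ)$.

*Proof.* Let $\Sigma_v$ be the image block of $\Sigma$, and put $r=y-AG(z)$. Minimizing over all pixels gives

$$\Phi_\gamma(z)=\tfrac12r^T\big(\sigma^2I+A\Sigma_v(z)A^T\big)^{-1}r+\tfrac12\log\det\Sigma(z)+\tfrac12\|z\|^2 .$$

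The minimizing image is $G(z)+\Sigma_vA^T(\sigma^2I+A\Sigma_vA^T)^{-1}r$.

In both constructions $\Sigma_v\to0$ in $C^2_{\rm loc}$. Up to a constant, $\log\det\Sigma$ is either zero or $-d\log(1+\gamma^2\|z\|^2)$. After subtracting constants, $\Phi_\gamma\to f$ in $C^2_{\rm loc}$.

Hence $\Phi_\gamma$ has a strict local minimizer tending to $z^\circ$. Together with its unique minimizing pixels, it is a strict local minimizer of $J_1$. Strict convexity in each block makes this stationary point optimal in each block. ∎

**Example.** Take $G(z)=(z_1,\dots,z_l,z_1^2,\dots,z_l^2)$, which needs no hidden pixel. Let $A=I$, $\sigma=1$ and $y=(\frac12,\dots,\frac12,2,\dots,2)$.

Then $f=\sum_j\phi(z_j)$, where $\phi'(t)=2t^3-2t-\frac12$ and $\phi(t)-\phi(-t)=-t$. The function $\phi$ has two nondegenerate minima with different values. For small $\gamma$, JPMAP therefore has at least $2^l-1$ spurious strict local minima. This happens although the encoder is exact and $F$ is strongly convex.

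## 5. Conclusions and Future work

For a fixed latent dimension, bi-convexity is incompatible with a generic prior, and no fixed tolerance changes this. One hidden pixel restores universality, at the price of anisotropic decoder noise. An exact Gaussian encoder is possible for every polynomial generator, with a number of pixels governed by its branching-program size.

**Bi-convexity and spurious minima.** Our results do not affect the convergence theorem or the experiments of [5]. They show that bi-convexity alone cannot explain the observed advantage over descent on (1). An explanation must use further properties of the trained model, such as the encoder's ability to approximate a projection onto the decoder's range.

**Unbounded latent dimension.** The compactness argument in Theorem 2 needs a bound on $l$. We have not determined whether the theorem survives when $l$ grows without bound at fixed image size. Nor have we described all the members of $\mathcal B$.

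**Bounded inputs.** Theorem 2 uses Assumption 1 on every ball of images, although $\omega$ may grow arbitrarily fast. Theorem 4 needs convexity only on average, but it involves the anisotropy. The case of unrestricted covariances, with convexity required only on the pixel cube, remains open.

## Appendix A. Kernels of matrix-convex functions

*Proof of Lemma A.* The function $Q$ is locally Lipschitz. Its right derivative $D(t)$ exists everywhere and is nondecreasing in the semidefinite order. It is the derivative of $Q$ outside a countable set.

For an integer $j\ge1$, let $T_j$ consist of the pairs $(t,x)\in[-j,j]\times E$ such that

$$Q(t)\tilde x=0,\qquad\|Q(t')\tilde x\|\ge|t'-t|/j\quad\text{whenever }|t'-t|\le1/j .$$

If $(t,x),(t',x')\in T_j$ and $|t-t'|\le1/j$, then

$$|t-t'|/j\le\|Q(t')(\tilde x-\tilde x')\|\le C_j\|x-x'\| .$$

Over each $t$-interval of length $1/j$, the set $T_j$ is thus the graph of a Lipschitz function $x\mapsto t$ on a subset of $E$. Its projection on the $t$-axis is null.

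If $Q$ is differentiable at $t$, and $x\in E$ satisfies $Q(t)\tilde x=0$ and $D(t)\tilde x\ne0$, then $(t,x)$ belongs to some $T_j$. Consequently, for almost every $t$,

$$x\in E,\quad Q(t)\tilde x=0\quad\Longrightarrow\quad D(t)\tilde x=0. \tag{6}$$

The number of positive eigenvalues of $D(t)$ is nondecreasing, and the number of negative ones is nonincreasing. The line therefore splits into finitely many intervals, possibly reduced to points, on which both numbers are constant.

We claim that $\ker D$ is constant on each interval. Let $D_1\preceq D_2$ have the same inertia, with nullity $n_0$. Let $V_1$ be the nonnegative spectral subspace of $D_1$, and $V_2$ the nonpositive spectral subspace of $D_2$. Counting dimensions gives $\dim(V_1\cap V_2)\ge n_0$. For $\xi\in V_1\cap V_2$,

$$0\le\xi^TD_1\xi\le\xi^TD_2\xi\le0,$$

so $\xi$ lies in both kernels. The two kernels are therefore equal.

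If $t$ is interior to one of these intervals and satisfies (6), then $D(t')\tilde x=0$ for $t'$ near $t$. Integration gives $Q(t')\tilde x=0$. ∎

## Appendix B. Optimality of the anisotropy bound

*Proof of Theorem 4, statement 3.* It suffices to treat $l=1$, since taking $l$ independent copies preserves $K$ and the relative error.

Put $R=2\lceil\sqrt r\rceil\le4\sqrt r$, and $c_j^2=(1-j/R)/j^2$ for $1\le j<R$. Let $\kappa_j=\sqrt{K_0}$ for $j\ge R/2$, and $\kappa_j=1$ otherwise. Define

$$\mu(z)=\Big(z/\sqrt2,\ (\kappa_jc_j\cos jz,\ \kappa_jc_j\sin jz)_{1\le j<R}\Big).$$

Add independent noise of standard deviation $\gamma_0$ to the first coordinate and $\kappa_j\gamma_0$ to the $j$-th pair. Then $n=2R-1\ge2$ and $K\le K_0$. Moreover,

$$\gamma_0^2\,\partial_z^2H(\mu(z_0),z)=1+2\sum_{j=1}^{R-1}(1-j/R)\cos j(z-z_0).$$

This is the Fejér kernel, which is nonnegative, so Assumption 2 holds.

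The Hermite weights of $e^{ijZ}$ form a Poisson distribution of mean $j^2$. When $j^2\ge r$, at least half of this weight lies in degrees $\ge r$. Also,

$$\frac1{8R}\le\sum_{j=R/2}^{R-1}c_j^2\le\frac1R .$$

Every polynomial of degree less than $r$ thus has error at least $K_0/(16R)$. For small $\gamma_0$ we have $v\le3+K_0/R$. The relative error is at least
$$\tfrac1{64}\min(1,K_0/R)\ge2^{-8}\min(1,K_0/\sqrt r).\qquad∎$$

## Appendix C. Bilinear and non-bilinear exact models

*Proof of Proposition 7.* We use the matrix factorization theorem [15]: a matrix polynomial that is positive semidefinite on $\mathbb R$ equals $L(t)^*L(t)$ there, for some square complex matrix polynomial $L$.

Apply it to $\Lambda$ when $l=1$. Since $\operatorname{tr}\Lambda$ has degree at most two, $L$ is affine. Since $|\det L|^2$ is constant on $\mathbb R$, the determinant is constant and $L^{-1}$ is a polynomial.

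Two such factors differ by a polynomial matrix that is unitary on $\mathbb R$. This matrix is bounded, hence constant. The normalization $L(0)=\Lambda(0)^{1/2}$ thus makes $L$ unique, and comparison with its complex conjugate shows that it is real. Finally, $m=L\mu$ is a polynomial and $\|m\|^2=\mu^T\Lambda\mu$ has degree at most two. So $m$ is affine, and the VAE is bilinear.

The second statement is in the spirit of Parimala's non-extended quadratic forms over $\mathbb R[z_1,z_2]$ [11]. Let

$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

$$\Gamma_1=S\otimes I\otimes I,\quad\Gamma_2=T\otimes S\otimes I,\quad\Gamma_3=T\otimes T\otimes S,\quad\Gamma_4=T\otimes T\otimes T .$$

These are anticommuting symmetric involutions. For $z=t(\cos\theta,\sin\theta)$, put

$$U=\cos\theta\,\Gamma_1+\sin\theta\,\Gamma_2,\qquad V=\cos2\theta\,\Gamma_3+\sin2\theta\,\Gamma_4,\qquad N_\theta=U(I+V).$$

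Then $N_\theta^2=0$, and

$$\Lambda(z):=(I+tN_\theta)^T(I+tN_\theta)=I+2tU+2t^2(I+V)$$

is a positive definite quadratic polynomial in $z$ with determinant one. With $\mu=0$, Theorem 6 gives an exact VAE.

Suppose that $\Lambda=L^TL$ with $L$ affine, and normalize so that $L(0)=I$. Uniqueness on lines gives $L(z)=I+tN_\theta$, and hence
$$N_\theta=\cos\theta\,N_0+\sin\theta\,N_{\pi/2}.$$
But
$$\operatorname{tr}\big((\Gamma_1\Gamma_4)^TN_\theta\big)=8\cos\theta\sin2\theta$$
vanishes at $0$ and $\pi/2$, and not at $\pi/4$. This is a contradiction. ∎
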